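# n-gram Language Models Are Leave-One-Out Measurable

Claude

*Autonomous unpublished manuscript*

**Abstract**

McAllester and Schapire conjectured that the leave-one-out estimate of the cross-entropy of a smoothed n-gram model has Chernoff-like convergence. We prove this for every order $n$ and for a class of methods that includes Katz, Kneser-Ney, modified Kneser-Ney, Witten-Bell and Good-Turing interpolation. For bounded loss and every source, the error on $m$ examples is $O(\sqrt{\ln(2/\delta)/m})$, with a constant polynomial in $n$ and in the logarithm of the vocabulary size. Unbounded loss adds a second term, which is unavoidable. The estimate is also accurate to $\tilde O(m^{-1/2})$ uniformly over an infinite-dimensional family of smoothing methods, so leave-one-out minimization does nearly as well as the best of them in hindsight. The proofs rest on a general theorem: an algorithm is leave-one-out measurable if it is stable against every source consistent with the counts and Good-Turing estimates of its own sample.

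## 1 INTRODUCTION

An n-gram language model keeps a nearly verbatim record of its training text, and most of its parameters rest on a single observation. Bounds that charge for the size of a model therefore say little about it. McAllester and Schapire (2002) proposed another foundation. They called a learning algorithm *leave-one-out measurable* if, on $m$ examples, its leave-one-out estimate is within $O(\sqrt{\ln(1/\delta)/m})$ of its true loss with probability $1-\delta$. Encouraged by their analysis of the Good-Turing estimators, they conjectured that smoothed n-gram models have this property. They also proposed learning by minimizing the leave-one-out estimate over a large family of algorithms. We prove the conjecture and give a guarantee for the proposed method.

Section 2 defines the smoothing methods that we treat. Section 3 states the results and compares them with earlier work. The bounds assume nothing about the source. They take effect once $m$ exceeds a polynomial in $n$ and the logarithm of the vocabulary size, long before most n-grams have been seen.

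Section 4 introduces the notion of stability behind the proofs. On some samples an n-gram model is sensitive to every single example. But it is insensitive, on average, to a fresh example from any source that the sample does not grossly underestimate. Section 5 shows that this suffices. The main point is that a sample underestimates its source only on a small region with a short description, even at exponentially small failure probabilities.

Section 6 turns to leave-one-out minimization. The appendices contain one technical lemma and the extensions to unbounded loss and to discounts estimated from the data.

## 2 n-GRAM MODELS

Let $V$ be a finite vocabulary of at least two words. A sample $W$ is a finite multiset of examples, which for now are n-grams. We write $W+y$ and $W-x$ for the insertion and deletion of one example. A context at level $k$, where $1\le k\le n$, is a string $h$ of $k-1$ words, and $h'$ is $h$ without its first word.

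Let $c(g)$ be the number of n-grams in the sample that end in the string $g$. Let $n_1(h)$ and $n_+(h)$ be the numbers of words $w$ with $c(hw)=1$ and with $c(hw)>0$. Each level of a model uses a count $a(hw)$. This is either $c(hw)$ or, if $k<n$, the continuation count $|\{u:c(uhw)>0\}|$ of Kneser and Ney (1995). We put $a(h)=\sum_w a(hw)$.

Fix $0<\gamma\le 1/2$ and an integer $q\ge1$. Constants in $O(\cdot)$ depend only on these two numbers. A non-negative function $\phi$ on the non-negative integers is *tame* if $\phi(0)=0$, $\gamma\le\phi(1)\le1/\gamma$ and

$$|\phi(a')-\phi(a)|\le\frac{a'-a}{\gamma a}\,\phi(a)\qquad\text{for } a'>a\ge1. \tag{1}$$

In particular $\phi(a)\le a/\gamma^2$. A *context statistic* is a quantity $Q(h)=\max\{\gamma,\sum_w\phi(a(hw))\}$ with $\phi$ tame.

Each level of a model has two ingredients. The first is a tame function $f$ with $f(a)\ge\gamma a$, which gives the discounted counts. We put $F(h)=\sum_w f(a(hw))$. The second is an *escape weight* $\alpha(h)=\psi(Q_1(h),\dots,Q_q(h))$, where the $Q_j$ are context statistics and

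$$|\ln\psi(Q)-\ln\psi(Q')|\le\gamma^{-1}\sum_j|\ln Q_j-\ln Q_j'|.$$

We require $\gamma\le\alpha(h)\le|V|(1+a(h))/\gamma$ on every sample. An interpolated model is given by

$$\hat P(w|h)=\frac{f(a(hw))+\alpha(h)\hat P(w|h')}{F(h)+\alpha(h)}, \tag{2}$$

and a back-off model by

$$\hat P(w|h)=\frac{f(a(hw))+1[c(hw)=0]\,\alpha(h)\hat P(w|h')/U(h)}{F(h)+\alpha(h)},\qquad U(h)=\sum_{v:\,c(hv)=0}\hat P(v|h'). \tag{3}$$

At level 1, $\hat P(w|h')$ stands for the uniform distribution. For back-off models we also require $\alpha(h)\ge\gamma n_1(h)$, and we add to the predicted vocabulary a dummy word that never occurs, so that $U(h)>0$. A word unseen after $h'$ is unseen after $h$. So for nonempty $h$,

$$U(h)=\frac{\alpha(h')+F^\circ(h)}{\alpha(h')+F(h')},\qquad F^\circ(h)=\sum_{v:\,c(hv)=0}f(a(h'v)). \tag{4}$$

We call a method of either form a *regular smoother*. The following are examples; see Chen and Goodman (1998) for background.

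| Method | $f(a)$ | $\alpha(h)$ |
|---|---|---|
| Dirichlet | $a$ | constant |
| Jelinek-Mercer, one coefficient per level | $a$ | proportional to $a(h)$ |
| Witten-Bell | $a$ | $n_+(h)$ |
| Absolute discounting, Kneser-Ney, modified Kneser-Ney | $a-b_a$ | $\sum_w b_{a(hw)}$ |
| Katz | $d_a a$ | $\sum_w(1-d_{a(hw)})\,a(hw)$ |
| One-count | $a$ | proportional to $n_1(h)+\text{constant}$ |
| Good-Turing interpolation | $a$ | $a(h)G/(1-G)$, where $G=n_1(h)/a(h)$ |

The last row is the interpolation coefficient $1-G$ discussed by McAllester and Schapire. It has $q=2$, and the other rows have $q=1$.

We assume the usual safeguards against zero probabilities. For a constant $\gamma_0>0$, we floor $\alpha$ at $\gamma_0$ and cap $G$ at $1-\gamma_0$. We take $b_0=0$, $b_a\in[\gamma_0,a-\gamma_0]$ for $1\le a\le3$, and $b_a=b_3$ thereafter. We take $d_a\in[\gamma_0,1-\gamma_0]$ up to a fixed cutoff and $d_a=1$ thereafter. Each row is then regular for a small enough $\gamma$.

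The Katz and Kneser-Ney methods normally compute their discounts from the data. Let $n_{k,r}$ be the number of strings $g$ of length $k$ with $a(g)=r$. We say that the discounts are *estimated* if each level $k$ has at most $1/\gamma$ of them, each stays in its allowed interval, and each is a $1/\gamma$-Lipschitz function of the numbers $\ln\max\{1,n_{k,r}\}$ for $1\le r\le1/\gamma$. The standard formulas, such as $b_1=n_{k,1}/(n_{k,1}+2n_{k,2})$, have this form once their denominators are kept away from zero and their values are clipped.

## 3 THE LEAVE-ONE-OUT ESTIMATE OF CROSS-ENTROPY

Let $\ell(x,W)$ be the loss on example $x$ of the model trained on $W$. Let $S$ consist of $m$ independent examples $X_1,\dots,X_m$ from an unknown distribution $P$. The true loss and its leave-one-out estimate are

$$H=\sum_xP(x)\,\ell(x,S),\qquad \hat H=\frac1m\sum_{i=1}^m\ell(X_i,S-X_i).$$

For an n-gram $x=hw$ we take $\ell(x,W)=\min\{B,-\ln\hat P(w|h)\}$, where $B\ge1$ is a cap. Write

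$$K=n^{7/2}\ln^{5/2}|V|.$$

**Theorem 1** *For every regular smoother and every $P$, $m$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

*(a) With the loss capped at $B$,*
$$|\hat H-H|\le O\left(BK\sqrt{\frac{\ln(2/\delta)}m}\right).$$

*(b) With no cap,*
$$|\hat H-H|\le O\left(Kn^2\ln|V|\sqrt{\frac{\ln(2/\delta)}m}+\frac{n\ln(m|V|)\ln(2/\delta)}m\right).$$

*(c) The same bounds, with $nK$ in place of $K$, hold for estimated discounts that are recomputed for every left-out example.*

Part (a) is the conjecture in the setting in which it was made: independent n-grams, a finite vocabulary and bounded loss. In (b) the first term dominates when $\ln(2/\delta)\le m/\ln^2m$. The second term cannot be dropped. With probability $2^{-m}$ a fair coin gives only heads, and add-one smoothing then has $\hat H=O(1/m)$ and $H\ge\frac12\ln m$.

Some continuity in the counts is also necessary. Take $m$ even and two equally likely contexts that are always followed by the same word. Suppose a Jelinek-Mercer coefficient jumps by a constant when the context count reaches $m/2$. With probability of order $m^{-1/2}$ both counts equal $m/2$. Every left-out example then sees the other coefficient, and the error is a constant.

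The n-grams of real text overlap, and for most methods we can allow this. Let an example be a *sentence*, meaning any list of between 1 and $\tau$ n-grams. Its loss is the average of their capped losses, and $\hat H$ leaves out one sentence at a time. Call a regular smoother *broad* if its tame functions satisfy $\phi(a)\ge\gamma$ for all $a\ge1$ and, in the back-off case, $\alpha(h)\ge\gamma n_+(h)$. The first four rows of the table are broad.

**Theorem 2** *For a broad smoother trained on $m$ independent sentences from any distribution, Theorem 1(a) holds with $K\sqrt\tau$ in place of $K$.*

For leave-one-out minimization, let $\mathcal F_q$ be the family of all regular smoothers with the given $n,V,\gamma,q$. Every discounting function, context statistic and escape function may vary, separately at each level. The notation $\tilde O$ hides a polynomial in $n$, $B$ and $\ln(m|V|)$.

**Theorem 3** *With the loss capped at $B$, with probability at least $1-\delta$, all members of $\mathcal F_q$ satisfy $|\hat H-H|\le\epsilon$, where*
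$$\epsilon=\tilde O\big(m^{-1/(q+1)}\big)+O\left(BK\sqrt{\frac{\ln(2/\delta)}m}\right).$$
*Hence any member that minimizes $\hat H$ to within $\epsilon$ has $H\le\inf_{\mathcal F_q}H+3\epsilon$.*

The competitor here is trained on the whole sample and is chosen with knowledge of both $P$ and $S$. For $q=1$ the rate is $\tilde O(m^{-1/2})$.

The closest earlier result is that of Drukh and Mansour (2005). They proved a leave-one-out bound of order $m^{-1/2}$, up to logarithmic factors, for the log-loss of unigram models. We know of no such bound for higher orders. Orlitsky and Suresh (2015) gave competitive guarantees for unigram estimators, and Falahatgar et al. (2020) studied competitive properties of Kneser-Ney smoothing.

General stability theory does not supply these theorems. Uniform stability (Bousquet and Elisseeff 2002) fails because of one-count parameters. Hypothesis stability (Rogers and Wagner 1978; Devroye and Wagner 1979) bounds the mean squared error, as do the recent results of Feldman et al. (2026) and Nakul, Muthukumar and Pananjady (2026). Such bounds give confidence intervals polynomial in $1/\delta$.

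Even the total influence of the sample on one prediction can be of order $m$. Suppose that every observed word occurs exactly twice in a one-count unigram model. Then deleting any example changes $n_1$ from 0 to 1, and changes the probability of every unseen word by a constant factor.

## 4 GOOD-TURING STABILITY

We now consider any finite set $\mathcal X$ of examples. Write $W(C)$ for the number of examples of $W$ in a set $C$. A *cell system* with parameters $N\ge4$ and $D\ge1$ has two parts.

- A finite family of subsets of $\mathcal X$ called *cells*. Each cell $C$ has an integer cost $\kappa(C)\ge1$, and at most $N^j$ cells have cost $j$.
- At most $N$ *tables*, each a collection of cells of cost one. The tables are divided into $D$ layers. Within a layer, tables share no cells and all their cells are pairwise disjoint.

For a table $T$, let $Z_T(W)$ be the union of its cells with $W(C)=0$, and let $n_T(W)$ be the number of its cells with $W(C)=1$. A non-negative measure $\mu$ on $\mathcal X$ is *licensed* by $W$ if, for all cells and tables,

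$$\mu(C)\le\kappa(C)+W(C),\qquad \mu(Z_T(W))\le1+n_T(W). \tag{5}$$

One should think of $\mu$ as $mP$. The first condition says that no cell is much more probable than its count suggests. The second says that no table has much more missing mass than its Good-Turing estimate (Good 1953).

A loss is *Good-Turing stable* with constant $L$ if, for all $x$ and $W$ and all $\mu$ licensed by $W$,

$$\sum_y\mu(y)\,|\ell(x,W+y)-\ell(x,W)|\le L.$$

This is a property of the algorithm and the cell system alone.

**Theorem 4** *Suppose $|\ell|\le B$ on samples of size at most $2m$, where $B>0$, and $\ell$ is Good-Turing stable with constant $L\ge B$. Then for every $P$, with probability at least $1-\delta$,*
$$|\hat H-H|\le O\left(\sqrt{\frac{DBL\,\ln^5N\,\ln(2/\delta)}m}\right).$$

For n-gram models we use the following system, with $N=4|V|^n$ and $D=n$. For a string $g$ of length 1 to $n$, let $[g]$ be the set of examples containing an n-gram that ends in $g$. Each $[g]$ is a cell of cost one.

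A *fan* is a set of such strings of the form $\{hw:w\in V\}$ or $\{ug:u\in V\}$. For each fan and each subset $A$ of it, the union of the sets $[g]$ over members $g$ of the fan outside $A$ is a cell of cost $1+|A|$. There are at most $2|V|^n$ strings and at most $2|V|^n$ fans, so the limits on the number of cells hold.

When examples are single n-grams, each context $h$ has a table $\{[hw]:w\in V\}$, and the layers are the levels. For sentences we use no tables.

**Lemma 5** *In the settings of Theorem 1(a), where $\tau=1$, and Theorem 2, the loss is Good-Turing stable with constant $O(n\tau B)$.*

Theorems 1(a) and 2 follow at once from Theorem 4 and this lemma.

**Proof:** Fix $W$ and a licensed $\mu$. Let $\Delta$ denote the change caused by inserting $y$, and integrate over $y$ with respect to $\mu$. Put $\nu(h)=n_1(h)$ for single n-grams and $\nu(h)=n_+(h)$ for sentences. Then

$$\int\Delta a(g)\le\tau(1+a(g)),\qquad \mu\Big(\bigcup_{w:\,c(hw)=0}[hw]\Big)\le1+\nu(h). \tag{6}$$

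For the first bound, a count grows by at most $\tau$. A raw count grows only if $y\in[g]$. A continuation count grows only if $y\in[ug]$ for an unseen $ug$, and these examples form an unoccupied cell of cost $1+a(g)$. The second bound is (5) for the table of $h$ or, in the case of sentences, for an unoccupied cell of cost $1+n_+(h)$.

Let $\Sigma=\sum_w\phi(a(hw))$ for any tame function used by the model. In both settings $\Sigma\ge\gamma\nu(h)$. We apply (1) to the words already seen after $h$. The newly seen words add at most $\tau/\gamma^2$ in total. So (6) gives

$$\int|\Delta\Sigma|\le\frac{2\tau}\gamma\Sigma+\frac\tau{\gamma^2}(1+\nu(h)). \tag{7}$$

For a non-negative quantity $Q$ define $s(Q)=\int\min\{1,|\Delta\ln Q|\}$. The integrand is taken to be 0 if $Q$ stays at zero, and 1 if exactly one of its two values is zero. The value of $s$ on a sum, product or quotient of two quantities is at most the sum of their values. Also $s(Q)\le2\int|\Delta Q|/Q$ when $Q>0$.

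By (7), every context statistic has $s=O(\tau)$, and hence so does $\alpha(h)$. The same holds for $F(h)$, by (7) if $h$ has been seen and by (6) if not. It holds for $f(a(hw))$ and $1[c(hw)=0]$ by (1) and (6).

It remains to treat $U(h)$. Let $h$ be nonempty. The term of $F^\circ(h)$ for the word $v$ disappears only if $y\in[hv]$, and $\mu([hv])\le1$. Its other changes are bounded as in (7). Therefore

$$\int|\Delta F^\circ(h)|\le\Big(1+\frac{2\tau}\gamma\Big)F^\circ(h)+\frac\tau{\gamma^2}(1+\nu(h'))\le O(\tau)\big(F^\circ(h)+\alpha(h')\big).$$

Changing first $F^\circ(h)$ and then $\alpha(h')$ shows that their sum has $s=O(\tau)$. By (4), so does $U(h)$. For empty $h$, $U$ is proportional to the number of unseen words, so $\int|\Delta U|\le U$.

Now (2) or (3) gives $s(\hat P(w|h))\le s(\hat P(w|h'))+O(\tau)$, so the top level has $s=O(n\tau)$. Finally, the capped loss of an n-gram changes by at most $B\min\{1,|\Delta\ln\hat P|\}$. □

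## 5 AN ANALYSIS OF THE LEAVE-ONE-OUT ERROR

We derive Theorem 4 from three lemmas. Let $Y,Y_1,Y_2,\dots$ be fresh independent examples from $P$, and put $W_k=S+Y_1+\dots+Y_k$. For $x\in W$ define

$$\bar\ell(x,W)=\ell(x,W-x),\qquad \dot\ell(x,W)=\mathrm E\big[\bar\ell(x,W+Y)\big]-\bar\ell(x,W).$$

The *drift* after $k$ insertions is the following function of $S$:

$$\beta_k(S)=\mathrm E\Big[\max_{x\in W_k}\dot\ell(x,W_k)^2\ \Big|\ S\Big]^{1/2}.$$

The first lemma says that small drift and large error rarely occur together.

**Lemma 6** *Let $0<\beta\le B$ and $r=\lfloor B/\beta\rfloor\le m$. Let $\mathcal G$ be the event that $\beta_k(S)\le\beta$ for all $0\le k<r$. Then for $t>0$,*
$$\Pr\big[\mathcal G\text{ and }|\hat H-H|>\beta+10\sqrt{B\beta t}\,\big]\le2e^{-t}.$$

The second says that a sample which licenses its source has small drift.

**Lemma 7** *There is an absolute constant $C_1\ge8$ such that, if a fixed sample $S$ licenses $MP$ for some $M>0$, then $\beta_k(S)\le C_1L\ln N/M$ for all $k\le M/8$.*

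A sample can fail to license its source with probability much larger than $\delta$, so we cannot discard such samples. The third lemma repairs them. Put $\Lambda=80\ln^2N$, and let $P|_{R^c}$ be the restriction of $P$ to the complement of $R$.

**Lemma 8** *Let $t\ge1$ and $u=84Dt\ln N$. There is a family $\mathcal R$ of at most $(4N)^{2u}$ subsets of $\mathcal X$, not depending on $S$, each with $mP(R)\le u$, such that with probability at least $1-11e^{-t}$ the sample licenses $(m/\Lambda)P|_{R^c}$ for some $R\in\mathcal R$.*

**Proof of Theorem 4:** Let $t=\ln(14/\delta)$, take $u$ and $\mathcal R$ from Lemma 8, and put

$$t'=t+2u\ln(4N),\qquad M=\frac m{2\Lambda},\qquad \beta=\frac{C_1L\ln N}M.$$

Then $t'=O(Dt\ln^2N)$ and $\beta=O(L\ln^3N/m)$. We may assume that $m$ exceeds a large constant times $(L/B)Dt\ln^5N$, since otherwise the trivial bound $2B$ suffices. In particular $t'\le m/4$ and $\beta\le B$. Also $B/\beta\le M/8\le m/2$.

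Fix $R\in\mathcal R$. Since $\mathrm E[e^{S(R)}]\le e^{2u}\le e^{t'}$, we have $S(R)\le2t'$ except with probability $e^{-t'}$. Condition on which examples fall in $R$ and on their values, and suppose that there are at most $2t'$ of them. Call this part of the sample $S_R$. The other examples number at least $m/2$ and are independent with distribution $P'=P(\cdot\,|R^c)$.

Let $\hat H'$ and $H'$ be the leave-one-out and true losses for these other examples, under $P'$ and the loss $\ell'(x,W)=\ell(x,S_R+W)$. Then

$$|\hat H-\hat H'|\le\frac{2B\,S(R)}m\le\frac{4Bt'}m,\qquad |H-H'|\le2BP(R)\le\frac{2Bt'}m.$$

If $S$ licenses $(m/\Lambda)P|_{R^c}$, then it licenses the smaller measure $MP'$. Lemma 7, applied to the whole of $S$ and to $P'$, then shows that $\ell'$ has drift at most $\beta$ for all $k\le M/8$. By Lemma 6, the conditional probability that $S$ licenses $(m/\Lambda)P|_{R^c}$ while $|\hat H'-H'|>\beta+10\sqrt{B\beta t'}$ is at most $2e^{-t'}$.

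A union bound over $\mathcal R$ costs at most $3|\mathcal R|e^{-t'}\le3e^{-t}$. With Lemma 8, this shows that with probability at least $1-\delta$,

$$|\hat H-H|\le\beta+10\sqrt{B\beta t'}+6Bt'/m.$$

Each term is within the claimed bound. □

The proof of Lemma 6 uses two classical devices. One is swapping with a second sample (Vapnik and Chervonenkis 1971). The other is averaging over subsets by convexity (Hoeffding 1963).

**Proof of Lemma 6:** For a function $g(x,W)$ and $1\le k\le m$ define

$$\Phi_k(g)=\mathrm E\Big[\frac1m\sum_{i=1}^mg(X_i,W_k)-g(Y_1,W_k)\ \Big|\ S\Big].$$

From the definitions,

$$\Phi_1(\bar\ell)=\hat H-H+\frac1m\sum_i\dot\ell(X_i,S),$$

and on $\mathcal G$ the last term is at most $\beta$ in absolute value. Averaging over $Y_{k+1}$ gives $\Phi_{k+1}(\bar\ell)=\Phi_k(\bar\ell)+\Phi_k(\dot\ell)$. Hence

$$\Phi_1(\bar\ell)=\Phi_r(\bar\ell)-\sum_{k=1}^{r-1}\Phi_k(\dot\ell). \tag{8}$$

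To bound one term, choose distinct indices $I_1,\dots,I_k$ uniformly at random and put

$$A=\frac1k\sum_{j=1}^k\big(g(X_{I_j},W_k)-g(Y_j,W_k)\big),\qquad \Gamma=\max_{x\in W_k}|g(x,W_k)|.$$

Then $\mathrm E[A|S]=\Phi_k(g)$. Exchanging $X_{I_j}$ with $Y_j$ preserves the joint distribution, leaves $W_k$ unchanged and reverses the sign of the $j$th term. So we may attach independent random signs to the terms. Each is at most $2\Gamma/k$ in absolute value, which gives $\mathrm E[\exp(\lambda A-2\lambda^2\Gamma^2/k)]\le1$ for all real $\lambda$. By Jensen's inequality given $S$,

$$\mathrm E\Big[\exp\Big(\lambda\Phi_k(g)-\frac{2\lambda^2}k\mathrm E[\Gamma^2|S]\Big)\Big]\le1.$$

Thus the term $\Phi$ of index $k$ in (8) satisfies $\mathrm E[1_{\mathcal G}e^{\lambda\Phi}]\le e^{\lambda^2\sigma_k^2/2}$, where $\sigma_k=2\beta/\sqrt k$ for $k<r$ and $\sigma_r=2B/\sqrt r$. Let

$$\sigma=\sum_{k=1}^r\sigma_k\le\frac{2B}{\sqrt r}+4\beta\sqrt r\le7\sqrt{B\beta}.$$

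Hölder's inequality with exponents $\sigma/\sigma_k$ gives $\mathrm E[1_{\mathcal G}e^{\lambda\Phi_1(\bar\ell)}]\le e^{\lambda^2\sigma^2/2}$. Markov's inequality, applied for both signs of $\lambda$, finishes the proof. □

**Proof of Lemma 7:** Let $\mu=MP$. A cell of a table that holds exactly one example of $S$ has $\mu(C)\le2$. Let $J_T$ be the number of $Y_1,\dots,Y_k$ that fall in such cells of $T$. It is binomial with mean at most $2k\,n_T(S)/M\le n_T(S)/4$, so $\mathrm E[\exp(J_T-n_T(S)/2)]\le1$. Therefore

$$\xi=\max\Big\{0,\ \max_T\big(J_T-n_T(S)/2\big)\Big\}$$

satisfies $\Pr[\xi>z]\le Ne^{-z}$ for $z\ge0$.

Now let $W=W_k-x$ for any $x\in W_k$. Then $n_T(W)\ge n_T(S)/2-\xi-1$. At most one cell of $T$ is occupied in $S$ but not in $W$, and it has $\mu(C)\le2$. So

$$\mu(Z_T(W))\le3+n_T(S)\le(5+2\xi)(1+n_T(W)).$$

Every cell has $\mu(C)\le\kappa(C)+W(C)+1\le2(\kappa(C)+W(C))$. Hence $W$ licenses $\mu/(5+2\xi)$, and stability gives $|\dot\ell(x,W_k)|\le L(5+2\xi)/M$. The lemma follows because $\mathrm E[(5+2\xi)^2]=O(\ln^2N)$. □

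For Lemma 8 we need a multiplicative form of the Good-Turing bound. Like McAllester and Schapire, we divide the cells at probability $1/m$. Call a cell *light* if $mP(C)\le1$, and *heavy* otherwise.

**Lemma 9** *Consider at most $N$ disjoint cells. Let $Z^*$ be the union of those that are light or unoccupied in $S$, and let $n_1$ be the number that hold exactly one example. With $\omega=1/(40\ln N)$,*
$$\mathrm E\big[\exp(\omega\,mP(Z^*)-n_1)\big]\le3.$$

The proof is in Appendix A.

**Proof of Lemma 8:** We first repair the cells. Start with $R_0$ empty. While some cell has $mP(C\setminus R_0)>\Lambda(\kappa(C)+S(C))$, add it to $R_0$. At the end, let $j$ be the total cost of the chosen cells and let $z_0=mP(R_0)$. Then $z_0\ge\Lambda(j+S(R_0))$.

Every fixed set $A$ has $\mathrm E[\exp(mP(A)/2-S(A))]\le1$. Sum this over the unions $A$ of all sequences of cells, giving weight $(4N)^{-i}$ to a sequence of total cost $i$. There are at most $(2N)^i$ such sequences, so the weights sum to at most 2. The term of the chosen sequence is at least

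$$\exp\big(z_0/2-(j+S(R_0))\ln(4N)\big)\ge e^{z_0/4}.$$

Hence $\mathrm E[e^{z_0/4}]\le2$, and $z_0\le4t$ except with probability $2e^{-t}$.

Next we repair the tables. Define $Z_T^*$ as in Lemma 9, and call $T$ *bad* if $mP(Z_T^*)>\Lambda(1+n_T(S))$. Let $z_l$ be the sum of $mP(Z_T^*)$ over the bad tables of layer $l$. Apply Lemma 9 to the combined cells of each set of tables in this layer, and sum with weight $N^{-i}$ for a set of $i$ tables. The weights sum to at most $e$. The term of the set of bad tables is at least

$$\exp\Big(\omega z_l-\ln N\sum_{T\text{ bad}}(1+n_T(S))\Big)\ge e^{\omega z_l/2}.$$

So $\mathrm E[e^{\omega z_l/2}]\le9$. By convexity, $z=z_1+\dots+z_D$ has $\mathrm E[e^{\omega z/(2D)}]\le9$. Thus $z\le80Dt\ln N$ except with probability $9e^{-t}$.

Let $R$ be the union of $R_0$ and the sets $Z_T^*$ of all bad tables. By construction, $S$ licenses $(m/\Lambda)P|_{R^c}$. Outside the two exceptional events, $mP(R)\le z_0+z\le u$.

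It remains to describe $R$. Call a *piece* either a cell, at its own cost, or the union of the light cells of a table, at cost one. There are at most $z$ bad tables, and they have at most $z$ unoccupied heavy cells in all. So $R$ is a union of pieces of total cost at most $z_0+2z\le2u$. Let $\mathcal R$ consist of all unions of total cost at most $2u$ that have $mP(R)\le u$. At most $2^{i-1}(2N)^i$ sequences of pieces have total cost $i\ge1$, so $|\mathcal R|\le(4N)^{2u}$. □

## 6 LEAVE-ONE-OUT MINIMIZATION

The error $\hat H-H$ is linear in the loss, and the bound of Theorem 4 shrinks with $B$. We can therefore apply it to differences of nearby losses and use chaining (Dudley 1967).

Consider a family of losses that satisfy the hypotheses of Theorem 4 with the same $B$, $L$ and cell system. Measure distance by the largest difference over all examples and all samples of size at most $2m$. Let $\mathcal N_j$ be the size of a smallest subfamily that has a member within $2^{-j}B$ of every loss in the family.

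**Lemma 10** *For every integer $J\ge1$, with probability at least $1-\delta$, every loss in the family has*
$$|\hat H-H|\le2^{1-J}B+O\left(\sqrt{\frac{DBL\ln^5N}m}\right)\left(\sqrt{\ln\frac2\delta}+\sum_{j=1}^J\sqrt{2^{-j}\ln\mathcal N_j}\right).$$

**Proof:** Let $\ell_j$ be the member of the $j$th subfamily nearest to $\ell$, and let $\ell_0=0$. The difference $\ell_j-\ell_{j-1}$ is bounded by $3\cdot2^{-j}B$ and is stable with constant $2L$. There are at most $\mathcal N_j^2$ such differences. Apply Theorem 4 to each with failure probability $2^{-j}\delta/\mathcal N_j^2$, and sum over $j\le J$. The remainder $\ell-\ell_J$ contributes at most $2^{1-J}B$. □

We also need a perturbation bound. Suppose that two smoothers have the same form and use the same kinds of counts, and that on some sample all their values $f(a(hw))$ and $\alpha(h)$ agree within a factor $e^\eta$. Induction on the level in (2), or in (3) and (4), gives

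$$|\ln\hat P_1(w|h)-\ln\hat P_2(w|h)|\le4n\eta. \tag{9}$$

**Proof of Theorem 3:** Fix $0<\eta\le1/2$. We attach a finite record to each smoother, beginning with its form and the kind of count at each level.

Choose a grid of $O(\eta^{-1}\ln 2m)$ integers so that each integer $a'\in[1,2m]$ has a grid point $a$ with $a\le a'\le(1+\gamma\eta)a$. For each tame function $\phi$ in the smoother, record $\ln(\phi(a)+\eta/(2m))$ at the grid points, rounded to a multiple of $\eta$. By (1), this determines $\phi+\eta/(2m)$ on $\{1,\dots,2m\}$ within a factor $e^{O(\eta)}$.

At most $2m$ words are seen after a context. The context statistics and the nonzero values of $f$ are at least $\gamma$. So these quantities are also determined within a factor $e^{O(\eta)}$.

The vector of logarithms of the statistics lies in $[\ln\gamma,\ln(2m/\gamma^2)]^q$. Record $\ln\psi$, rounded in the same way, on a grid of mesh $\eta$ in this cube. Here $|\ln\psi|=O(\ln(m|V|))$, because $\psi(\gamma,\dots,\gamma)$ is the escape weight on the empty sample. This determines $\alpha$ within a factor $e^{O(\eta)}$.

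By (9), smoothers with the same record are at distance $O(n\eta)$. The logarithm of the number of records is

$$O\big(n(\eta^{-1}\ln2m)^q\ln(m|V|/\eta)\big).$$

Let $J=\lceil\log_2(2m)/(q+1)\rceil$. Taking $\eta$ to be a small multiple of $2^{-j}/n$ gives $\ln\mathcal N_j=\tilde O(2^{jq})$ for $j\le J$. Both $2^{-J}$ and $m^{-1/2}\sum_{j\le J}2^{j(q-1)/2}$ are $\tilde O(m^{-1/(q+1)})$, so Lemmas 5 and 10 give the uniform bound. Applying it to the chosen smoother and to any competitor gives the last claim. □

## 7 CONCLUSIONS

A smoothed n-gram model can memorize its sample, and that same sample still certifies its cross-entropy at the Chernoff rate. The certificate survives optimization over whole functions of the counts. The Good-Turing estimator supplies the typicality condition (5) that makes this possible. Occam's razor also appears, in Lemma 8, but what must be described briefly is the region on which the sample is atypical. The model itself may be as large as the data.

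Several questions remain. We have not optimized the powers of $n$ and $\ln|V|$, and they are too large to give useful numerical intervals. Theorem 2 does not cover Katz smoothing or the methods based on $n_1(h)$, and we have not treated a single dependent text. Finally, Theorem 3 is a statistical guarantee. It gives no efficient minimization algorithm, and we do not know whether its rate for the excess loss is the best possible.

## A PROOF OF LEMMA 9

The counts of disjoint cells are negatively associated. Thus $\mathrm E[\prod_C g_C(S(C))]\le\prod_C\mathrm E[g_C(S(C))]$ for non-negative functions $g_C$ that are all decreasing or all increasing (Dubhashi and Ranjan 1998; McAllester and Schapire 2002, Lemma 6).

The indicator of a count of one is not monotone, so we split it. Let $b=\ln(3/2)$. For a cell with $\lambda=mP(C)$ and count $c$, define

$$\begin{aligned}
u_C&=(2\omega\lambda+b)1[c=0],& v_C&=-b\,1[c\le1] &&\text{if $C$ is heavy},\\
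u_C&=2\omega\lambda-b\,1[c\ge1],& v_C&=b\,1[c\ge2] &&\text{if $C$ is light}.
\end{aligned}$$

The $u_C$ are decreasing, the $v_C$ are increasing, and $\sum_C(u_C+v_C)=2\omega\,mP(Z^*)-bn_1$. Since $b/2\le1$, the Cauchy-Schwarz inequality and negative association give

$$\mathrm E\big[e^{\omega mP(Z^*)-n_1}\big]^2\le\prod_C\mathrm E[e^{u_C}]\,\mathrm E[e^{v_C}].$$

Let $\zeta_C$ be the logarithm of the factor for $C$, and let $\pi_j=\Pr[c=j]$. We bound $\zeta_C$ using $\ln(1+x)\le x$.

If $C$ is light, then $\pi_1\ge\lambda/e$ and $\Pr[c\ge2]\le\lambda/2$. As $\omega\le1/(40\ln4)$,

$$\zeta_C\le2\omega\lambda-\frac{\pi_1}3+\frac{\Pr[c\ge2]}6\le\lambda\Big(2\omega-\frac1{3e}+\frac1{12}\Big)\le0.$$

If $1<\lambda\le2\ln N$, then $e^{2\omega\lambda}\le e^{1/10}\le10/9$ and $\pi_1\ge\pi_0$. So

$$\zeta_C\le\pi_0\Big(\frac32e^{2\omega\lambda}-1\Big)-\frac{\pi_0+\pi_1}3\le0.$$

If $\lambda>2\ln N$, then $\zeta_C\le\frac32e^{-\lambda+2\omega\lambda}\le3/(2N)$. The product is therefore at most $e^{3/2}<9$. □

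## B PROOF OF THEOREM 1(b)

Let $\ell$ be the uncapped loss. In both (2) and (3),

$$\hat P(w|h)\ge\frac{\gamma\,\hat P(w|h')}{F(h)+\alpha(h)}.$$

On samples of size at most $2m$ the denominator is $O(m|V|)$, so $\ell\le B_m=O(n\ln(m|V|))$. If $m\le N^3$, then $B_m=O(n^2\ln|V|)$ and part (a) applies directly.

Suppose $m>N^3$. Take $B$ to be a large constant times $\ln N$ and apply part (a) to $\min\{\ell,B\}$. It remains to treat $\rho=\max\{\ell-B,0\}$. If $\hat p$ is the empirical distribution, the error for $\rho$ is

$$\sum_x\hat p(x)\big(\rho(x,S-x)-\rho(x,S)\big)+\sum_x(\hat p(x)-P(x))\rho(x,S). \tag{10}$$

For $x\in S$, the sample $S-x$ licenses the point mass of weight $m\hat p(x)$ at $x$. Lemma 5 with cap $B_m$ gives $m\hat p(x)|\ell(x,S)-\ell(x,S-x)|=O(nB_m)$. So the first sum in (10) is $O(nB_mN/m)=O(n^2/\sqrt m)$.

For the second sum put $\chi=\sum_x(\sqrt{\hat p(x)}-\sqrt{P(x)})^2$. We have

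$$|\hat p-P|\le2\sqrt{\hat p}\,\big|\sqrt{\hat p}-\sqrt P\big|+\big(\sqrt{\hat p}-\sqrt P\big)^2,$$

so that sum is at most

$$2\Big(\chi\sum_x\hat p(x)\rho(x,S)^2\Big)^{1/2}+B_m\chi$$

in absolute value. The top level uses raw counts and $f(a)\ge\gamma a$, so $\hat p(x)\le O(|V|)e^{-\ell(x,S)}$. Hence $\hat p(x)\rho(x,S)^2\le O(|V|)e^{-B}\le N^{-2}$, and the inner sum is at most $1/N$.

Finally, $\chi$ is at most the relative entropy $\mathrm{KL}(\hat p\|P)$. On an alphabet of size $k$, Agrawal (2020) proves that $\mathrm E[e^{sm\mathrm{KL}(\hat p\|P)}]\le(1-s)^{-(k-1)}$ for $0\le s<1$. Taking $s=1/2$ gives $m\chi=O(N+\ln(2/\delta))$ with probability at least $1-\delta/2$. On this event, for all regular smoothers at once, (10) is

$$O\left(n^2\sqrt{\frac{\ln(2/\delta)}m}+\frac{B_m\ln(2/\delta)}m\right).$$

Using failure probability $\delta/2$ in part (a) completes the proof. □

## C PROOF OF THEOREM 1(c)

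We may assume $m\ge2$. The vector $\theta$ of discounts ranges over a box of dimension $O(n)$ and side $O(1)$. Because of the safeguards, $\ln\alpha$ and $\ln f(a)$ for $a\ge1$ are $O(1)$-Lipschitz in $\theta$ for the maximum norm. By (9), the loss is $O(n)$-Lipschitz, with or without a cap. So $\ln\mathcal N_j=O(n(j+\ln2n))$.

Lemma 10 with large $J$, together with Appendix B, now gives (a) and (b) with $nK$ in place of $K$, for all fixed $\theta$ at once. In particular they hold for $\theta(S)$ if it is held fixed when examples are left out. Recomputing it changes $\hat H$ by at most

$$\frac{O(n)}m\sum_{k\le n}\ \sum_{r\le1/\gamma}\ \sum_{i=1}^m\left|\ln\frac{\max\{1,n_{k,r}(S-X_i)\}}{\max\{1,n_{k,r}(S)\}}\right|. \tag{11}$$

Fix $k$ and $r$. A deletion changes $n_{k,r}$ by at most one. At most $r\,n_{k,r}$ of the $m$ deletions decrease it. Let $A$ be the number that increase it. The innermost sum is then at most

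$$2(r\,n_{k,r}+A)/\max\{1,n_{k,r}\}.$$

For a string $g$ of length $k$, let $p_g(W)$ be the probability that a fresh example increases $a(g)$. With $S'=S-X_m$, symmetry gives

$$\mathrm E[A]=\sum_g\mathrm E\big[m\,p_g(S')\,1[a(g)=r\text{ in }S']\big].$$

Build $S'$ one example at a time. At each step the conditional mean of $\exp(p_g/2-\Delta a(g))$ is at most one, and $p_g$ never increases. Hence

$$\mathrm E\big[e^{mp_g(S')/4}\,1[a(g)=r\text{ in }S']\big]\le e^r.$$

Using $z\le4\ln N+4e^{z/4}/N$ and summing over at most $N$ strings,

$$\mathrm E[A]\le4\ln N\,\big(\mathrm E[n_{k,r}(S)]+1\big)+4e^r.$$

Thus $A-4n_{k,r}\ln N$ has mean at most $O(\ln N)$.

Each string $g$ contributes at most $r+1$ to $A$, and its contribution depends only on the examples in $[g]$. Replacing one example therefore changes $A-4n_{k,r}\ln N$ by $O(\ln N)$. By McDiarmid's inequality (McDiarmid 1989), a function of $m$ independent variables with differences at most $d$ exceeds its mean by more than $d\sqrt{mt/2}$ with probability at most $e^{-t}$. So with probability at least $1-\delta$, for all $k$ and $r$,

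$$A\le4n_{k,r}\ln N+O\big(\ln N\sqrt{m\ln(2n/\delta)}\big).$$

Then (11) is $O(n^2\ln N\sqrt{\ln(2n/\delta)/m})$, which is within the claimed bounds. Dividing $\delta$ among the events used completes the proof. □
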